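# Square-Root Latent Dirichlet Allocation: an exact Gibbs sampler beyond double sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gibbs samplers for Latent Dirichlet Allocation (LDA) with $K$ topics need order $K$ operations per token in the worst case. We give a rejection sampler that lowers this cost without changing the Markov chain. For a fixed prior, on every corpus and from every state, a sweep over a document of length $N_d$ has expected cost $O(\sqrt{K\log(2+N_d/K)})$ per token. At equilibrium on corpora generated by the model with a fixed symmetric prior, the expected cost is $O(\log K)$ per token. We also prove a long-run bound for very small priors. These costs exclude an overhead, which is logarithmic per token for the fully collapsed sampler, and consists of drawing and indexing the topic matrix for the partially collapsed one. Finally, we consider updates that read only separately built document and word tables, with cells of $O(\log K)$ bits. This class includes the usual Metropolis–Hastings updates at a given topic matrix. In the worst case, any such update needs $\Omega(\sqrt K/\log K)$ reads to change topics as often as a Gibbs update does.

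## 1 Introduction

Latent Dirichlet Allocation [1] represents a corpus through $K$ topics, each a distribution $\phi_k\sim\mathrm{Dir}(\beta,\dots,\beta)$ over $V$ word types. Document $d$ has topic proportions $\theta_d\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$. Each of its tokens $i$ receives a topic $z_i\sim\theta_d$ and then a word type $v(i)\sim\phi_{z_i}$. Table 1 collects the notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $N$ | Tokens in the corpus | $\Phi$ | $K\times V$ matrix with rows $\phi_k$ |
| $N_d$ | Tokens in document $d$ | $n_{k,v}$, $n_k$ | Topic-word counts and topic totals |
| $K_d$ | Topics present in document $d$ | $m_k$ | Count of topic $k$ in the current document |
| $K_v$ | Nonzero entries in column $v$ of $\Phi$ | $\alpha_*$ | $\min\{1,\alpha_1,\dots,\alpha_K\}$ |

*Table 1. Notation. During an update, counts omit the token being updated.*

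Gibbs samplers for LDA repeatedly draw from

$$
\mathbb P(z_i=k)=\frac{(m_k+\alpha_k)\,b_k}{Z},\qquad Z=\sum_{k=1}^K(m_k+\alpha_k)\,b_k, \tag{1}
$$

where $b_k$ is the weight that topic $k$ gives to the token's word. There are two standard ways to avoid summing all $K$ terms.

1. *Skip the zeros.* The best bound of this kind is the doubly sparse cost $O(\min\{K_d,K_v\})$ of Terenin, Magnusson, Jonsson and Draper [2]. It is still of order $K$ for long documents and frequent words.
2. *Use a Metropolis–Hastings step.* This costs $O(1)$ but changes the chain. As [2] points out, the saving must be weighed against a possible loss in mixing, and the net effect was unknown.

This leaves open how much a Gibbs update has to cost, and whether Metropolis–Hastings can avoid that cost.

We give one routine for drawing exactly from (1). Given $\Phi$, it never exceeds the doubly sparse cost by more than a constant factor. Apart from the overhead specified in Lemma 3.4, its expected cost per token is as follows.

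| Setting | Cost per token | Result |
|---|---|---|
| Every corpus and state, one sweep | $O\big(\sqrt{K[1/\alpha_*+\ln(1+N_d/K)]}\big)$ | Theorem 3.5 |
| Every corpus, at equilibrium or averaged over polynomially many sweeps | $O\big(\sqrt{K\ln(e/\alpha_*)}\big)$ | Theorem 3.6 |
| Corpus generated by the model, symmetric $\alpha$, at equilibrium | $O(1+\alpha^{-1}\ln K)$ | Theorem 3.7 |

All three bounds cover the partially and fully collapsed samplers. For the fully collapsed sampler, the second assumes $V\beta\ge\ln(e/\alpha_*)$. The first also covers Pólya Urn LDA.

We then show that the exponent $1/2$ is optimal among *local* samplers, which read separately built document and word tables (Theorem 4.3). This holds whether or not they use a Metropolis–Hastings correction. The doubly sparse method and the standard Metropolis–Hastings proposals can each need order $K$ work to match one Gibbs update (Proposition 4.1).

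## 2 Previous Work

The fully collapsed sampler of Griffiths and Steyvers [3] evaluates (1) in time $\Theta(K)$. We know of no earlier exact implementation with a worst-case guarantee sublinear in $K$.

*Sparse Samplers.* SparseLDA [4] iterates over the nonzero document and word counts. F+LDA [5] costs $O(K_d+\log K)$, and the partially collapsed sampler of Magnusson et al. [6] costs $O(K_d)$. Pólya Urn LDA [2] makes $\Phi$ sparse by a Poisson approximation and iterates over the shorter of the two supports. FastLDA [7] stops the summation early using upper bounds on $Z$, and its gains are established empirically.

*Metropolis–Hastings Samplers.* AliasLDA [8], LightLDA [9] and WarpLDA [10] use cheap proposals followed by a correction. The last two alternate between a document proposal and a word proposal. A partially collapsed version of this scheme appears in [6].

*Related Techniques.* The ingredients of our routine are familiar. Scanning two sorted lists and bounding what remains is the idea behind the threshold algorithm [11]. Treating large terms explicitly and sampling the others is used for database joins [12]. Mussmann, Levy and Ermon [13] use it to sample log-linear models in square-root time, given a search structure that returns the largest terms of the target distribution. No such structure is available for (1). Our main addition is the proof that the counts in LDA limit the total number of rejections.

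The lower bound adapts the information method of Bar-Yossef et al. [14]. The square-root barrier for intersecting independent random sets goes back to Babai, Frankl and Simon [15].

## 3 The Algorithm

We first fix the chains to be implemented.

**Algorithm 3.1 (Gibbs Sweep).** Visit the documents in turn, and redraw each of their tokens once from (1), in a fixed order. For a token of type $v$, the weights are one of the following.

- *Fixed topics:* $b_k=\phi_{k,v}$ for a given $\Phi$.
- *Partially collapsed:* $b_k=\phi_{k,v}$, where $\phi_k\sim\mathrm{Dir}(n_{k,1}+\beta,\dots,n_{k,V}+\beta)$ is drawn before the sweep.
- *Pólya urn:* as above, with $\Phi$ drawn by the Poisson scheme of [2].
- *Fully collapsed:* $b_k=(n_{k,v}+\beta)/(n_k+V\beta)$.

We assume $b\neq0$, since otherwise (1) is undefined. In the first three cases the documents can be processed in parallel.

### 3.1 Notation

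We count arithmetic operations on reals, uniform random draws and hash table lookups at unit cost. An alias table [16], [17] then takes linear time to build and constant time to sample.

Consider one update in a document of length $\ell$. For $j\ge0$, let $\tau_j$ be the $(j+1)$-th largest count $m_k$, or zero if there is none. Let $B_j$ be the sum of the weights $b_k$ after the $j$ largest have been removed. Both sequences are nonincreasing, and $\tau_j\le \ell/(j+1)$. Define the *load* of the update by

$$
L=\sum_{k=1}^K\min\{b_k/Z,\,1\}\le \frac{B_0}{Z}. \tag{2}
$$

### 3.2 Intuition

Fix a threshold $\tau$. At most $\ell/\tau$ topics have $m_k>\tau$, and their terms can be summed directly. The other terms $m_kb_k$ can be sampled by proposing $k$ in proportion to $b_k$ and accepting with probability $m_k/\tau$. The total cost is about $\ell/\tau+\tau B_0/Z$, which is of order $\sqrt{\ell B_0/Z}$ for the best $\tau$.

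For a single token, $B_0/Z$ can be large. However, if $z'$ is the topic drawn from (1), then

$$
\frac{B_0}{Z}=\sum_{k=1}^K\frac{(m_k+\alpha_k)b_k}{Z}\cdot\frac1{m_k+\alpha_k}=\mathbb E\left[\frac1{m_{z'}+\alpha_{z'}}\right]. \tag{3}
$$

So the cost can be charged to the topic that receives the token, at a price inversely proportional to its count. Receiving the token raises that count. Over a sweep, each topic is therefore charged at most a harmonic sum, whatever the words are.

### 3.3 Efficient sampling of $z_i$

A doubling search removes the need to know the best threshold. Put $\sigma_\alpha=\sum_k\alpha_kb_k$.

**Algorithm 3.2 (Square-Root Draw).** For $j=1,2,4,\dots$, run the following stage until a topic is returned.

1. Let $H$ contain the topics with the $j$ largest counts and the topics with the $j$ largest weights. Compute $\sigma_H=\sum_{k\in H}m_kb_k$.
2. Make up to $j$ independent trials. In each, choose one of the following branches, with probabilities proportional to $\sigma_\alpha$, $\sigma_H$ and $\tau_jB_j$.
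   - *Prior:* draw $k$ in proportion to $\alpha_kb_k$ and return it.
   - *Head:* draw $k\in H$ in proportion to $m_kb_k$ and return it.
   - *Tail:* draw $k$ in proportion to $b_k$ from outside the $j$ largest weights. If $k\notin H$, return it with probability $m_k/\tau_j$.

**Lemma 3.3 (Exactness and Cost).** *Algorithm 3.2 returns a draw from (1). If stage $j$ takes time $O(j)$, the expected running time is*

$$
O\Big(1+\min_{h\ge0}\{h+\tau_hB_h/Z\}\Big). \tag{4}
$$

*In particular, it is*

$$
O\Big(1+\min\big\{\sqrt{\ell L},\ \tau_0B_0/Z\big\}\Big). \tag{5}
$$

*When $b$ is a column of $\Phi$, the running time is always $O(1+\min\{K_d,K_v\})$.*

*Proof.* Every $k\notin H$ has $m_k\le\tau_j$ and lies outside the $j$ largest weights. Hence a trial returns any given topic $k$ with probability

$$
\frac{(m_k+\alpha_k)b_k}{\sigma_\alpha+\sigma_H+\tau_jB_j}.
$$

Conditional on success, every trial has law (1), so the output does too. Once $j$ reaches the number of nonzero counts or of nonzero weights, $\tau_jB_j=0$ and the first trial succeeds. This proves termination and the last claim.

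Write $x_j=\tau_jB_j/Z$. Since $\sigma_\alpha+\sigma_H\le Z$, a trial succeeds with probability at least $1/(1+x_j)$. Fix an integer $h\ge 0$, and let $j_*$ be the first power of two that is at least $\max\{h,2+2x_h\}$. Each stage $j\ge j_*$ fails with probability at most $e^{-j/(1+x_h)}\le e^{-2}$. The expected time is thus $O\big(j_*\sum_{r\ge0}2^re^{-2r}\big)=O(j_*)$, which proves (4).

Taking $h=0$ gives the second bound in (5). For the first, if $L>\ell$, take $h=\ell$, so that $\tau_h=0$. Otherwise take $h=\lceil2\sqrt{\ell L}\rceil\ge2L$. At most $L$ topics have $b_k>Z$, and the others have total weight at most $LZ$. Therefore $B_h\le LZ$ and $x_h\le \ell L/h\le\sqrt{\ell L}$. ∎

### 3.4 Efficient access to counts and weights

**Lemma 3.4 (Implementation).** *Each chain in Algorithm 3.1 can be implemented so that, given the current state, an update takes expected time (5), plus the following overhead.*

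1. *For the first three chains: the time to produce $\Phi$, and preprocessing linear in its number of nonzero entries.*
2. *For the fully collapsed chain: expected time $O(N\log(NK))$ per sweep, after a one-time setup of $O((N+K)\log(NK)+V)$. The memory used is $O(N+K+V)$.*

*Proof.* On entering a document, sort its nonzero counts in time $O(\ell)$ by counting sort. Record the position of each topic and the endpoints of each run of equal counts. A count can then be changed by one in constant time, by first swapping its topic to the appropriate end of its run. This gives the $j$ largest counts and $\tau_j$ in time $O(j)$.

For a column of $\Phi$, split the nonzero entries into blocks of ranks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. Repeated linear-time selection does this in total time $O(K_v)$. Build an alias table for each block, one over the block totals for each suffix of the block sequence, and one for the weights $\alpha_kb_k$. Store their totals. All this takes time $O(K_v+\log^2K_v)=O(K_v)$.

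The set $H$ and the sum $\sigma_H$ now take time $O(j)$. Prior and tail draws take constant time. A head draw takes time $O(j)$ by linear search and occurs at most once. So Lemma 3.3 applies.

In the fully collapsed chain the weights change after every update. That case is treated in Appendix A. ∎

From here on, *cost* means running time excluding this overhead.

### 3.5 Computational Complexity

Our first bound needs no assumption on the corpus or on the state of the chain.

**Theorem 3.5 (Complexity from Every State).** *Run one sweep of any chain in Algorithm 3.1, on any corpus and from any state. Let $K_d'$ be the number of topics present in document $d$ afterwards. The expected cost per token in that document is*

$$
O\left(\sqrt{\mathbb E\Big[K_d'\Big(\frac1{\alpha_*}+\ln\frac{N_d}{K_d'}\Big)\Big]}\right),
\quad\text{and hence}\quad
O\left(\sqrt{K\Big(\frac1{\alpha_*}+\ln\Big(1+\frac{N_d}K\Big)\Big)}\right).
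$$

*Proof.* Put $\ell=N_d$. Let $L_i$ be the load at the update of token $i$, and let $m_k'$ be the final count of topic $k$. Tokens are updated only once. So the $t$-th token assigned to $k$ during the sweep sees a count of at least $t-1$ for that topic. Apply (2) and (3) conditionally on the past at each update, and sum:

$$
\sum_{i=1}^{\ell}\mathbb E L_i
\le\mathbb E\sum_{k=1}^K\sum_{t=0}^{m_k'-1}\frac1{t+\alpha_k}
\le\mathbb E\sum_{k:\,m_k'>0}\Big(\frac1{\alpha_*}+1+\ln m_k'\Big)
\le\mathbb E\Big[K_d'\Big(\frac2{\alpha_*}+\ln\frac{\ell}{K_d'}\Big)\Big].
$$

The last step uses concavity of the logarithm. By (5) and Jensen's inequality, the expected cost per token is at most a constant times

$$
1+\frac1\ell\sum_{i=1}^{\ell}\mathbb E\sqrt{\ell L_i}\ \le\ 1+\Big(\sum_{i=1}^{\ell}\mathbb EL_i\Big)^{1/2}. \tag{6}
$$

This proves the first bound. The second follows because $x\mapsto x(1/\alpha_*+\ln(\ell/x))$ is nondecreasing on $(0,\ell]$, and $K_d'\le\min\{K,\ell\}$. ∎

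For a fixed prior, the theorem replaces the number of topics in a document by its square root, up to the logarithm. It is weaker when $\alpha$ shrinks with $K$, as in the common choice $\alpha_k=50/K$. For chains that preserve the posterior, the factor $1/\alpha_*$ can be replaced by its logarithm in the long run, and the document length drops out.

**Theorem 3.6 (Long-Run Complexity).** *Consider the fixed-topic chain, the partially collapsed chain, or the fully collapsed chain with $V\beta\ge\ln(e/\alpha_*)$, on any corpus. Let $\Delta<\infty$ be the Kullback–Leibler divergence of the initial law of $z$ from its stationary law. For every number of sweeps*

$$
S\ge\max\Big\{1,\ \Delta\,N\,\alpha_*^{-2}\max_dN_d^4\Big\},
$$

*the expected cost per token, averaged over the first $S$ sweeps, is $O\big(\sqrt{K\ln(e/\alpha_*)}\big)$.*

The proof is in Appendix B. At equilibrium $\Delta=0$, so the bound holds for every sweep.

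For the partially and fully collapsed chains, the posterior probability of any $z$ is at least its joint probability with the words. Writing the latter as a product of predictive probabilities shows that every start has

$$
\Delta\le N\ln\frac{(N+\sum_k\alpha_k)(N+V\beta)}{\alpha_*\beta}.
$$

The required number of sweeps is therefore polynomial, however slowly the chain mixes.

When the corpus follows the model, the cost is much smaller.

**Theorem 3.7 (Complexity under the Model).** *Let $\alpha_k=\alpha$ for all $k$. Generate the corpus from LDA with the priors used by the sampler, with arbitrary fixed document lengths. Start the partially or fully collapsed chain from the posterior. Averaged over the corpus, the expected cost of every update is $O(1+\alpha^{-1}\ln K)$.*

*Proof.* Averaged over the corpus, the indicators have their prior law both before and after the update. Given only the other indicators in the document, the new topic $z'$ therefore equals $k$ with probability

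$$
\mathbb E[\theta_k\mid m]=\frac{m_k+\alpha}{\ell-1+K\alpha}.
$$

Since $\tau_0=\max_km_k$, identity (3) gives

$$
\mathbb E\frac{\tau_0B_0}{Z}
=\mathbb E\frac{\tau_0}{m_{z'}+\alpha}
=\frac{K\,\mathbb E\tau_0}{\ell-1+K\alpha}
\le K\,\mathbb E\max_k\mathbb E[\theta_k\mid m]
\le K\,\mathbb E\max_k\theta_k .
$$

Write $\theta_k=\gamma_k/\sum_l\gamma_l$ with independent $\gamma_k\sim\mathrm{Gamma}(\alpha,1)$. The sum is independent of $\theta$ and has mean $K\alpha$, so the right side equals $\alpha^{-1}\mathbb E\max_k\gamma_k$. By Jensen's inequality,

$$
\mathbb E\max_k\gamma_k\le2\ln\big(K\,\mathbb Ee^{\gamma_1/2}\big)=2\ln K+2\alpha\ln2 .
$$

The claim follows from (5). ∎

## 4 Performance Results

We compare samplers at a fixed $\Phi$, with symmetric $\alpha$ and with the indicators at equilibrium. We specify only the columns of $\Phi$ that matter. After rescaling them, one unused word can absorb the remaining mass of each row.

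**Proposition 4.1 (Linear Cost of Existing Methods).** *Fix $\alpha\in(0,1]$ and let $K\ge2$.*

1. *There are a document and a matrix $\Phi$ for which $\mathbb E\min\{K_d,K_v\}=\Omega(K)$ at every token.*
2. *There are a document of length $2K-1$ and a matrix $\Phi$ for which $K-1$ of the tokens have the following property. A Gibbs update changes the topic with probability at least $1/3$. A Metropolis–Hastings update with proposal proportional to $m_k+\alpha$, or to $b_k$, changes it with probability at most $2/K$.*

*Proof.* For the first claim, let all entries of $\Phi$ be equal and let the document have length $K+1$. Then $K_v=K$, and the indicators follow their prior. Hence

$$
\mathbb P(m_k=0)=\prod_{t=0}^{K-1}\Big(1-\frac{\alpha}{K\alpha+t}\Big)\le e^{-\alpha/(1+\alpha)}.
$$

For the second, let $e_k$ denote the $k$-th unit vector. Take $K$ tokens with column proportional to $e_1$. For each $k\ge2$, add one token with column proportional to $e_k+(\alpha/K)e_1$. At the update of this token, $m_k=0$ and $K\le m_1+\alpha\le2K$. The odds of topic $1$ against topic $k$ lie in $[1,2]$, which gives the claim for Gibbs.

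The document proposal offers the move from $1$ to $k$ with probability at most $1/K$. The word proposal offers the move from $k$ to $1$ with probability at most $1/K$. At equilibrium the two directions have equal probability flow, so either update moves with probability at most $2/K$. ∎

Better proposals could repair the second example. We next show that no choice of proposal gets below the square root.

**Definition 4.2 (Local Sampler).** A local sampler has a *document table*, computed in any way from the document's current topic indicators, and a *word table*, computed in any way from the column $b$. Both consist of $\omega$-bit cells. They are built free of charge and may use shared random bits. Given a token's position and current topic, the sampler reads cells adaptively and returns a topic. The update must leave (1) invariant.

This class contains the sparse and Metropolis–Hastings updates of [6], the doubly sparse update of [2], and Algorithm 3.2, with their tables stored in a canonical order. It does not allow information about a document–word pair to be cached between updates.

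**Theorem 4.3 (Square-Root Lower Bound).** *For every $K\ge4$ and $\alpha>0$, there are a random matrix $\Phi$ and a random document of expected length $O((1+K\alpha)\sqrt K)$ with the following properties. The document has $\Theta((1+K\alpha)\sqrt K)$ designated tokens. For each of them, at equilibrium and on average over the instance:*

1. *A Gibbs update changes the topic with probability at least $1/6$.*
2. *A local sampler that reads $q$ cells in expectation changes it with probability at most $(3\omega q+7)/\sqrt K$.*

*Proof.* Put $p=K^{-1/2}$ and $M=\lceil K\alpha\rceil$. Let $\nu$ be the law of a subset of topics that contains each topic independently with probability $p$.

*The instance.* Draw a set $A$ with probability proportional to $\nu(A)(K\alpha+M|A|)$. Draw $\theta\sim\mathrm{Dir}(\alpha+M\mathbf 1_A)$. For each of $\lceil M\sqrt K\rceil$ designated tokens, independently draw $z_i\sim\theta$ and then a set $C_i\sim\nu(\,\cdot\mid z_i\in C_i)$. Give the token its own word type, whose column is a fixed multiple of $\mathbf 1_{C_i}$. Finally, for each $k\in A$, append $M$ tokens of a word that only topic $k$ can emit.

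Given $A$ and the sets $C_i$, the designated indicators have law proportional to

$$
\prod_{k}\Gamma\big(\alpha+M\mathbf 1_A(k)+|\{i:z_i=k\}|\big)\prod_i\mathbf 1\{z_i\in C_i\},
$$

where $i$ ranges over designated tokens. This is the LDA posterior given $\Phi$, so the generated indicators are at equilibrium.

For a designated token,

$$
\mathbb P(A,\ z_i=k)=\nu(A)\,\frac{\alpha+M\mathbf 1_A(k)}{K\alpha+M\sqrt K}. \tag{7}
$$

Thus $\mathbb P(z_i\notin A)\le p$. Given $z_i=k$, the set $C_i$ is independent of $(A,z)$, and both $A$ and $C_i$ contain each topic other than $k$ independently with probability $p$. In particular $\mathbb E|A|\le\sqrt K+1$, which bounds the expected length.

*The Gibbs update.* Given $z_i=k$, some $l\ne k$ lies in $A\cap C_i$ with probability $1-(1-1/K)^{K-1}\ge1/2$. Condition also on $A$ and $C_i$, and fix such an $l$. The update moves with probability at least

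$$
\frac{m_l+\alpha}{(m_l+\alpha)+(m_k+\alpha+1)}.
$$

The other designated indicators follow a Pólya urn with initial weights $\alpha+M\mathbf 1_A+e_k$. The displayed ratio is a martingale for this urn. Its mean is therefore at least $(M+\alpha)/(2M+2\alpha+1)\ge1/3$, which proves the first claim.

*A local update.* Let $z_i'$ be the output. By invariance, $z_i'\in C_i$ almost surely and $\mathbb P(z_i'\notin A)\le p$. It remains to bound the probability that $z_i'$ is an element of $A\cap C_i$ other than $z_i$.

Condition on $z_i=k$ and on the sampler's random bits. Give $A\setminus\{k\}$ to one party, who privately samples the rest of $(A,z)$ and builds the document table. Give $C_i\setminus\{k\}$ to a second party, who builds the word table. They simulate the update by announcing each cell that is read. They then spend two more bits announcing whether the output belongs to their sets.

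Averaged over the conditioning, they send $\omega q+2$ bits. By Lemma C.1, they find a common element with probability at most $3p(\omega q+2)$. Adding $p$ proves the second claim. ∎

For fixed $\alpha$ the instance has size polynomial in $K$, so the natural cell size is $\omega=O(\log K)$. A local sampler then needs $\Omega(\sqrt K/\log K)$ reads to move as often as Gibbs, while Theorem 3.6 gives $O(\sqrt K)$ on every instance.

## 5 Discussion

For a fixed prior, the worst-case equilibrium cost of a local Gibbs update for LDA is $\sqrt K$, up to a logarithmic factor. Local Metropolis–Hastings updates cannot improve this exponent without moving less often.

Terenin et al. [2] distinguish the cost of an iteration from effective complexity, which also accounts for the convergence rate. Algorithm 3.2 leaves the transition kernel unchanged, so any saving per iteration is an equal saving per effective sample. For the same reason, it neither adds to nor removes the approximation error of Pólya Urn LDA.

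The results have three main limitations.

1. We report no experiments. On short documents, enumerating the support may be faster because its constants are smaller.
2. The number of sweeps in Theorem 3.6 is a large polynomial. For short runs away from equilibrium, the relevant guarantee is Theorem 3.5.
3. The lower bound concerns local samplers at a given $\Phi$. Methods that cache intersections across sweeps, or share work between tokens, may do better.

The proof of Theorem 3.5 uses nothing about how the weights $b$ are produced, and they may depend on the whole past. It therefore applies to other models with a collapsed Dirichlet-multinomial factor, provided their weights support the operations in Section 3.4.

## Appendix A: The Fully Collapsed Sampler

We complete the proof of Lemma 3.4. The difficulty is that a change in $c_k=n_k+V\beta$ affects the weights of every word. We use approximate weights grouped by powers of two, a standard device in dynamic sampling [18], and correct by rejection.

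*Approximate weights.* Keep a stored value $\hat c_k$, and reset it to $c_k$ whenever $c_k/\hat c_k$ leaves $[1/2,2]$. Represent the weight of topic $k$ by at most two *pieces*, each rounded up to a power of two:

- $\beta/\hat c_k$, kept in a list shared by all words;
- $n_{k,v}/\hat c_k$, kept in a list for word $v$ when $n_{k,v}>0$.

Their sum $\hat b_k$ satisfies $b_k/2\le\hat b_k\le4b_k$.

Each $\hat c_k$ equals $V\beta$ or lies in $[1+V\beta,N+V\beta]$. So the pieces take $O(\log(NK))$ distinct values. Store each list as a sorted sequence of arrays, one for each value that occurs. Also keep, for each list, a balanced tree of partial sums of its pieces multiplied by $\alpha_k$. Index the pieces by a hash table and by topic. Inserting, deleting or changing a piece takes amortized time $O(\log(NK))$. There are at most $N+K$ pieces, which gives the stated memory and setup bounds.

*Maintenance.* A reset of $\hat c_k$ changes at most $n_k+1\le c_k+1$ pieces. Since the previous reset, $n_k$ has changed at least $\max\{1,c_k/2\}$ times. All resets in a sweep, except the first for each topic, can therefore be charged to the $2N$ count changes in that sweep. The first resets change $O(N)$ pieces in total, because each $n_k$ is at most its initial value plus its number of changes. Maintenance thus takes time $O(N\log(NK))$ per sweep.

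*Sampling.* Run Algorithm 3.2 for $\hat b$, using the $j$ largest pieces in place of the $j$ largest weights. Every piece of a topic outside $H$ is in the tail, so the proof of exactness is unchanged.

Start from the first power of two $j\ge\log_2(NK)$. Merging the two sequences of arrays gives the $j$ largest pieces in time $O(j)$. The tail consists of $O(\log(NK))$ array segments, each of constant weight. An alias table over the segments takes time $O(j)$ to build and gives constant-time tail draws. A prior draw uses the trees and occurs at most once. Hence (4) holds with an additive $O(\log(NK))$.

Let $\hat Z$ and $\hat L$ be the normalizer and load for $\hat b$. Topics with $\hat b_k>\hat Z$ own at most $2\hat L$ pieces, and the proof of (5) removes at least that many. So (5) holds for $\hat b$, with the same additive term. Since $\hat b_k/\hat Z\le8b_k/Z$, it holds in terms of $b$ as well.

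Finally, accept the returned topic with probability $b_k/(2\hat b_k)\in[1/8,1]$, and otherwise repeat. The accepted topic has law (1). By Wald's identity, the expected time grows by a factor of at most $8$. ∎

## Appendix B: Long-Run Complexity

The factor $1/\alpha_*$ in Theorem 3.5 comes from topics absent from the document. We show that an absent topic is unlikely to carry much load, because the chain would otherwise fill it.

Let $P_i$ be the Gibbs update of token $i$. For the partially collapsed chain, the state includes $\Phi$. Write $\|\cdot\|$ for total variation distance, so that expectations of $[0,1]$-valued functions differ by at most this amount. Put

$$
T=2+\lceil\log_2(1/\alpha_*)\rceil\le3\ln(e/\alpha_*).
$$

**Lemma B.1 (Load under a Nearly Invariant Law).** *Consider a chain covered by Theorem 3.6 and a document with tokens $1,\dots,\ell$. For any law $\mu$ of the state, put $\delta=\sum_{i=1}^\ell\|\mu P_i-\mu\|$. Then*

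$$
\sum_{i=1}^\ell\mathbb E_\mu L_i=O\big(K(T+\ell\delta/\alpha_*)\big).
$$

*Proof.* Fix a topic $k$. Let $r_i$ be the value of $b_k/Z$ for token $i$, and let $Y$ be the number of the document's tokens in topic $k$, with none omitted. It suffices to show that $\sum_i\mathbb E_\mu\min\{r_i,1\}=O(T+\ell\delta/\alpha_*)$. We split the terms into three cases.

*Another token occupies $k$.* As in (3), these terms sum to at most

$$
\sum_i\mathbb E_{\mu P_i}\frac{\mathbf 1\{z_i=k,\ Y\ge2\}}{Y-1+\alpha_k}
\le\mathbb E_\mu\frac{Y\,\mathbf 1\{Y\ge2\}}{Y-1+\alpha_k}+\delta\le2+\delta .
$$

*Token $i$ alone occupies $k$.* This holds for at most one $i$ and contributes at most $1$.

*No token occupies $k$.* Put $R=\mathbf 1\{Y=0\}\sum_i\min\{r_i,1\}\le\ell$, and fix $\lambda\ge128T$. Let $A_0=\{R\ge\lambda\}$. Let $A_t$ consist of the states obtained from a state in $A_0$ by moving $t$ of the document's tokens to $k$.

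Take a state in $A_t$ with $t<T$, and a state in $A_0$ from which it arises. For a token that was not moved, compare its weights in the two states. When $b$ is a column of $\Phi$, they are equal. In the fully collapsed case, $b_k$ decreases by a factor of at most $1+t/(V\beta)\le4$, and every other weight increases by at most that factor. In all cases the counts of the other topics do not increase.

The odds that this token chooses $k$ are therefore at least $(t+\alpha_k)r_i/16$, with $r_i$ evaluated at the state in $A_0$. Put $\kappa_0=\alpha_*$, and $\kappa_t=1$ for $t\ge1$. The probability of choosing $k$ is at least $\kappa_t\min\{r_i,1\}/32$. Summed over the unmoved tokens, this is at least $\kappa_t(\lambda-t)/32\ge\kappa_t\lambda/64$.

Each such choice leads to $A_{t+1}$, where exactly $t+1$ tokens occupy $k$. Consequently

$$
\frac{\kappa_t\lambda}{64}\,\mu(A_t)\le\sum_i(\mu P_i)\big(A_{t+1}\cap\{z_i=k\}\big)\le(t+1)\,\mu(A_{t+1})+\delta .
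$$

With $\varepsilon=64T/\lambda\le1/2$, this gives $\kappa_t\mu(A_t)\le\varepsilon(\mu(A_{t+1})+\delta)$. Iterating over $t=0,\dots,T-1$ yields

$$
\alpha_*\,\mu(R\ge\lambda)\le(64T/\lambda)^T+\delta .
$$

Integrate over $\lambda$, using $R\le\ell$, $T\ge2$ and $2^{-T}\le\alpha_*/4$:

$$
\mathbb E_\mu R\le128T+\frac{128T\,2^{-T}}{(T-1)\alpha_*}+\frac{\ell\delta}{\alpha_*}\le128T+64+\frac{\ell\delta}{\alpha_*}.
$$

Adding the three cases proves the lemma. ∎

*Proof of Theorem 3.6.* Let $\pi$ be the stationary law. Every step $P$ of the chain, including the draw of $\Phi$, resamples from a conditional distribution of $\pi$. The chain rule therefore gives

$$
\mathrm{KL}(\mu\,\|\,\pi)=\mathrm{KL}(\mu\,\|\,\mu P)+\mathrm{KL}(\mu P\,\|\,\pi).
$$

For the partially collapsed chain, the divergence after the first draw of $\Phi$ equals $\Delta$. So in every case the divergences between successive laws sum to at most $\Delta$.

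Let $\eta_s$ be the sum of the total variation distances between successive laws over the $N$ token updates of sweep $s$. By Pinsker's inequality and Cauchy–Schwarz,

$$
\frac1S\sum_{s=1}^S\eta_s\le\sqrt{\frac{N\Delta}{2S}}\le\frac{\alpha_*}{\max_dN_d^2}. \tag{8}
$$

Let $\mu$ be the law before the first token update of sweep $s$, and $\mu_i$ the law just before token $i$ is updated. Both $\mu_i$ and $\mu_iP_i$ are within $\eta_s$ of $\mu$. Hence $\|\mu P_i-\mu\|\le2\eta_s$. Since $L_i\le K$, Lemma B.1 gives, for a document of length $\ell$,

$$
\sum_{i=1}^\ell\mathbb E_{\mu_i}L_i\le\sum_{i=1}^\ell\mathbb E_\mu L_i+K\ell\eta_s=O\big(K(T+\ell^2\eta_s/\alpha_*)\big).
$$

By (8), the average of this bound over $s$ is $O(KT)$. Inequality (6) and concavity of the square root complete the proof. ∎

## Appendix C: Finding a Common Element

The following argument uses the information and cut-and-paste method of [14].

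**Lemma C.1 (Communication Bound).** *Let $X_l$ and $Y_l$, with $l$ in a finite set, be independent Bernoulli variables of mean $p\le1/2$. One party holds $X$ and another holds $Y$, and each has private randomness. They exchange a transcript $\Pi$ that names at most one index $l$ and, if it does, ends by announcing $X_l$ and $Y_l$. The probability that they name an index with $X_l=Y_l=1$ is at most $3p\,\mathbb E|\Pi|$, where $|\Pi|$ is the number of bits sent.*

*Proof.* Let $Q$ be the law of $\Pi$. Fix $l$, and let $Q^{xy}$ be the law of $\Pi$ given $X_l=x$ and $Y_l=y$. Let $E_l$ be the event that the parties succeed with index $l$. Write $h^2(P,P')=\sum_u(\sqrt{P(u)}-\sqrt{P'(u)})^2$, and recall that $h^2(P,P')\le\mathrm{KL}(P\,\|\,P')$.

The remaining inputs of the two parties are independent, so $Q^{xy}(u)=f_x(u)g_y(u)$ for some functions $f_x$ and $g_y$. Hence $Q^{00}Q^{11}=Q^{01}Q^{10}$ pointwise, and $h^2(Q^{00},Q^{11})=h^2(Q^{01},Q^{10})$. Since $Q^{00}(E_l)=0$,

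$$
Q^{11}(E_l)\le h^2(Q^{01},Q^{10})\le2\,\mathrm{KL}(Q^{01}\,\|\,Q)+2\,\mathrm{KL}(Q^{10}\,\|\,Q)\le\frac{2\,I(\Pi;X_l,Y_l)}{p(1-p)} .
$$

Multiplying by $p^2$ gives $\mathbb P(E_l)\le4p\,I(\Pi;X_l,Y_l)$.

The pairs $(X_l,Y_l)$ are independent, so these mutual informations sum to at most the entropy of $\Pi$. Transcripts are prefix-free, so that entropy is at most $\ln2\cdot\mathbb E|\Pi|$. As $4\ln2<3$, the result follows. ∎
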